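\documentclass[twocolumn,aps,pre,floatfix,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}
\title{How many opinions remain independent in a compromise process?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a compromise process, uniformly random pairs of agents repeatedly replace their opinions by the average. If the $N$ initial opinions are in general position, how many opinions are still in general position after $t$ steps? This number $r(t)$ is the rank of a product of random averaging matrices, and consensus means $r=1$. We find the limit of $r(t)/N$ in probability, as $N\to\infty$, on all time scales up to $N^{N/4}$. The ratio first relaxes along an explicit curve to $2-2\ln 2\approx 0.614$ and stays there at all subexponential times. It then follows a second explicit curve, reaches $1/2$ at $t=2^{N/2}$, and stays there at all larger exponential times. At $t=N^{bN}$ with $0<b\leq 1/4$, the limit is $1/2-b$. For $N=2^k\to\infty$, we show that exact consensus takes between $N^{(1/2-o(1))N}$ and $N^{(1/4+o(1))kN}$ steps with probability tending to one.
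\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

Consider $N$ agents holding real opinions $x_1,\ldots,x_N$. At every step a pair of distinct agents is drawn uniformly at random, independently of the past, and both move to the midpoint:
\begin{equation}
\label{rule}
x_u,\ x_v\ \longmapsto\ \tfrac12(x_u+x_v).
\end{equation}
This is the compromise process, also called repeated averaging or randomized gossip \cite{Boyd,Aldous}.

Approximate agreement is well understood. In the $L^1$ distance and from the worst initial state, it sets in abruptly after $\frac12N\log_2N$ steps \cite{CDSZ}. See Refs.~\cite{MSW,YZ} for other interaction graphs.

Exact agreement is an arithmetic matter. Shi \emph{et al.}\ \cite{Shi} showed that a finite schedule of pairs equalizing all initial data exists only for $N=2^k$, and that the shortest one has $k2^{k-1}$ steps. Finite termination of the random process was treated in Refs.~\cite{CDSZ,KP}, and the integer data that can be equalized were characterized in Ref.~\cite{CGC}. Krapivsky and Plakhov \cite{KP} computed the law of the consensus time for $N=4$ and left larger systems open.

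Following Ref.~\cite{KP}, we say that numbers $x_j$ are in \emph{general position} if no nonzero integer vector $(n_j)$ satisfies both $\sum n_jx_j=0$ and $\sum n_j=0$. The initial real opinions are assumed to be in general position throughout. Consensus is the opposite extreme, and we ask how the process travels from one to the other. Let $r(t)$ be the largest number of agents whose opinions after $t$ steps are in general position. For small systems:
\begin{enumerate}
\item $N=2$. The first step lowers $r$ from $2$ to $1$.
\item $N=3$. The first step lowers $r$ to $2$, where it remains.
\item $N=4$. The first step gives $r=3$, the first appearance of two equal pairs gives $r=2$, and consensus gives $r=1$.
\end{enumerate}
Note that $r$ is not the number of distinct opinions. The step $(x,x,y,y)\to(x,\frac{x+y}2,\frac{x+y}2,y)$ creates a third opinion and leaves $r=2$.

Let $A_t$ be the matrix of the $t$-th step, so that $x^{(t)}=W_tx^{(0)}$ with $W_t=A_t\cdots A_1$. The entries of $W_t$ are rational and each row sums to one. By general position of $x^{(0)}$, an integer vector $n$ satisfies $\sum n_jx_j^{(t)}=\sum n_j=0$ exactly when $n^TW_t=0$. Hence
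\begin{equation}
r(t)=\operatorname{rank}W_t .
\end{equation}
In particular, $r(t)$ never increases, and consensus is the event $r=1$. The rank also measures memory. An observer who knows the chosen pairs and the exact current opinions can recover $r(t)$ independent linear combinations of the initial opinions.

We determine $r(t)$ on three successive time scales. In the theorems, $t$ depends on $N$, the number $N$ tends to infinity through arbitrary integers, and convergence is in probability. ``With high probability'' means with probability tending to one.

Put
\begin{equation}
\label{H}
H(a,\mu)=a^2\mu^2-2a(1-a)\mu(1-\mu),
\end{equation}
and let $\mathcal A(h)$ be the area of $\{(a,\mu)\in[0,1]^2: H\leq h\}$.

\bigskip\noindent
{\bf Theorem 1}. If $t/N\to\tau\in[0,\infty)$, then
\begin{equation}
\label{rho}
\frac{r(t)}N\to\rho(\tau)=\sup_{h>0}\,[\mathcal A(h)-h\tau].
\end{equation}
The function $\rho$ decreases from $1$ to $\rho(\infty)=2-2\ln2$.

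\bigskip
To describe the second scale, define
\begin{equation}
\label{S}
S(z)=\frac12\ln(2z)-\frac12\int_0^1\frac{dy}{2-y+(z-1)y^2}.
\end{equation}

\medskip\noindent
{\bf Theorem 2}. If $t/N\to\infty$ and $N^{-1}\ln t\to c\in[0,\infty)$, then
\begin{equation}
\label{R}
\frac{r(t)}N\to R(c)=\sup_{z>1}\frac{S(z)-c}{\ln z}.
\end{equation}
The function $R$ is continuous. It decreases strictly from $2-2\ln2$ to $\frac12$ on $[0,\frac12\ln2]$, and it equals $\frac12$ for $c\geq\frac12\ln2$.

\bigskip
Thus there are two plateaus. The first, at $0.6137\ldots$, covers all superlinear and subexponential times, so the onset of approximate agreement does not affect the limiting rank. The second, at $1/2$, begins at $t=2^{N/2+o(N)}$. Leaving it takes a time comparable to a power of $N!$.

\bigskip\noindent
{\bf Theorem 3}. Let $N^{-1}\ln t\to\infty$ and $\ln t/(N\ln N)\to b$. (i) If $0\leq b\leq\frac14$, then $r(t)/N\to\frac12-b$. (ii) If $\frac14<b<\frac12$, then for every $\epsilon>0$, with high probability, $r(t)\geq(\frac12-b-\epsilon)N$.

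\bigskip
Together with a count of the shortest schedules, this bounds the consensus time $T$.

\bigskip\noindent
{\bf Corollary}. Let $N=2^k\to\infty$, with initial opinions in general position. For every $\epsilon>0$, with high probability,
\begin{equation}
\label{T}
N^{(1/2-\epsilon)N}\leq T\leq N^{(1/4+\epsilon)kN}.
\end{equation}

\medskip
The exponents in \eqref{T} differ by a factor of order $\ln N$, and we do not close this gap. The only earlier lower bound we know is the deterministic one, $T\geq k2^{k-1}$.

We are not aware of earlier asymptotic results on $r(t)$. Ranks of sparse random matrices are known for several ensembles \cite{BLS,CEGHR}, which do not have the time ordering present here. Ranks of products of dense random matrices are studied in Refs.~\cite{NVP,BSC}. Two ideas in our proofs come from elsewhere. The control of short linear relations in Lemma 1 is a weighted version of the pinning argument of Ref.~\cite{CEGHR}. The use of convexity to close a Hamilton--Jacobi equation is familiar from mean-field disordered systems \cite{Mourrat}.

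In Sec.~\ref{sec:moments} we compute exponential moments of the rank at times of order $N$, and in Sec.~\ref{sec:T1} we deduce Theorem 1. To reach long times, we run the process modulo a prime and construct a Lyapunov function for it (Sec.~\ref{sec:prime}). Theorems 2 and 3 are proved in Secs.~\ref{sec:T2} and \ref{sec:T3}. Section~\ref{sec:time} treats the consensus time and the final value of the rank, and Sec.~\ref{sec:future} lists open problems.

\section{Exponential moments of the rank}
\label{sec:moments}

The denominators in $W_t$ are powers of two, so $W_t$ can be reduced modulo an odd prime $q$. Its rank $r_q(t)$ over $\Fq$ satisfies
\begin{equation}
\label{rq}
r_q(t)\leq r(t),
\end{equation}
because a minor that is nonzero modulo $q$ is nonzero. Everything in this section holds, with the same proof, over $\mathbb Q$ and over $\Fq$.

We use three elementary facts about the rank of the rows of $W_t$ indexed by a set $U$ of agents.
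\begin{itemize}
\item[(a)] Its law depends only on $t$ and $|U|$, by symmetry.
\item[(b)] An extra step at the beginning cannot increase it. Hence it is stochastically nonincreasing in $t$.
\item[(c)] Inserting or deleting a step anywhere changes it by at most one, since each $A_j-I$ has rank one.
\end{itemize}

Let the number of steps be an independent Poisson variable $\Pi_s$ with mean $s$. Denote the rows of $W_{\Pi_s}$ by $w_1,\ldots,w_N$, and the rank of those indexed by $U$ by $\rk U$. For a fixed $z>1$, set
\begin{equation}
f_s(m)=\E\,z^{-\rk U},\qquad |U|=m.
\end{equation}
By (b), $f_s(m)$ is nondecreasing in $s$. On the rectangle $0\leq\mu\leq1$, $1/z\leq\xi\leq1$, define
\begin{equation}
\label{G}
G(\mu,\xi)=\frac{\xi^{-1}-1}{z-1}\Big[\mu^2(\xi^{-1}-1)+2\mu(1-\mu)(1-z\xi)\Big],
\end{equation}
and put
\begin{equation}
\label{Szh}
S(z,h)=\iint_{G\leq h}\frac{d\mu\,d\xi}{\xi}.
\end{equation}

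\medskip\noindent
{\bf Proposition}. For fixed $z>1$ and $h>0$,
\begin{equation}
\label{prop}
\max_{s\geq0}e^{-hs}f_s(N)=e^{-NS(z,h)+o(N)}.
\end{equation}
The maximum is attained at some $s\leq Nh^{-1}\ln z$. Moreover, $S(z,h)$ decreases to $S(z)$ as $h\downarrow0$.

\subsection{The effect of one step}

The ratios $\xi_m=f_s(m+1)/f_s(m)$ lie in $[1/z,1]$. Put
\[
e_j=|\xi_{j+1}-\xi_j|+\frac1{N-j},\qquad 0\leq j\leq N-2.
\]
Constants implied by $O(\cdot)$ in this section depend only on $z$.

\medskip\noindent
{\bf Lemma 1}. For all $s\geq0$, $0\leq j\leq N-2$ and $2\leq m\leq N-1$,
\begin{gather}
\label{convex}
\xi_j\leq\xi_{j+1}+\frac z{N-j},\\
\label{HJ}
\partial_s\ln f_s(m)=G(m/N,\xi_m)+O(e_{m-2}+e_{m-1}).
\end{gather}

\medskip\noindent
\emph{Proof.} Independently of the process, choose a uniformly random set $U$ of size $j$ and two distinct uniformly random agents $u,v\notin U$. Write
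\[
\langle X\rangle=\E\big[Xz^{-\rk U}\big]/f_s(j).
\]
Let $d_u=1$ if $w_u$ lies outside the span of the rows in $U$, and $d_u=0$ otherwise. Put $y_u=z^{-d_u}$.

Call $u,v$ \emph{tied} if $d_u=d_v=1$ but adjoining both rows raises the rank only by one. If they are not tied, adjoining both rows raises the rank by $d_u+d_v$, and adjoining the single vector $w_u+w_v$ raises it by $\max(d_u,d_v)$. With $\pi=\langle\mathbf 1_{\rm tied}\rangle$, we have
\begin{equation}
\label{two}
\xi_j=\langle y_u\rangle,\qquad
\xi_j\xi_{j+1}=\langle y_uy_v\rangle+\frac{z-1}{z^2}\,\pi.
\end{equation}

Given the matrix and $U$, the variables $y_u,y_v$ are drawn without replacement from $n=N-j$ numbers in $[0,1]$. Their conditional covariance is therefore at least $-1/[4(n-1)]\geq-1/n$. By Jensen's inequality, $\langle y_uy_v\rangle\geq\xi_j^2-1/n$. So both terms on the right of
\[
\xi_j(\xi_{j+1}-\xi_j)+\frac1n=\Big[\langle y_uy_v\rangle-\xi_j^2+\frac1n\Big]+\frac{z-1}{z^2}\,\pi
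\]
are nonnegative. This proves \eqref{convex}, and also
\begin{equation}
\label{pin}
\pi=O(e_j),\qquad\langle y_uy_v\rangle=\xi_j^2+O(e_j).
\end{equation}

Let $g(j)$ be the expectation of $z^{-d}$, where $d$ is the dimension spanned by the rows in $U$ together with $w_u+w_v$. Checking the four cases gives
\[
z^{-\max(d_u,d_v)}=\frac{1-y_u-y_v+zy_uy_v}{z-1}.
\]
Hence, by \eqref{pin},
\begin{equation}
\label{g}
\frac{g(j)}{f_s(j)}=\psi(\xi_j)+O(e_j),\quad
\psi(\xi)=\frac{1-2\xi+z\xi^2}{z-1}.
\end{equation}

Now take a uniformly random set of $m=\mu N$ agents and perform one more step, on a pair $u,v$. Both agents are in the set with probability $p_2=\mu^2+O(1/N)$, and exactly one is with probability $p_1=2\mu(1-\mu)+O(1/N)$. In these cases the new rows of the set span the same space as its $m-2$, respectively $m-1$, untouched rows together with $w_u+w_v$. Therefore
\begin{align*}
\partial_sf_s(m)={}&p_2\,[g(m-2)-f_s(m)]\\
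&+p_1\,[g(m-1)-f_s(m)].
\end{align*}
Divide by $f_s(m)=\xi_{m-1}f_s(m-1)=\xi_{m-2}\xi_{m-1}f_s(m-2)$ and use \eqref{g}. Up to the error in \eqref{HJ}, the result is
\[
\mu^2\Big[\frac{\psi(\xi_m)}{\xi_m^2}-1\Big]+2\mu(1-\mu)\Big[\frac{\psi(\xi_m)}{\xi_m}-1\Big],
\]
which equals $G(\mu,\xi_m)$. \hfill$\square$

\subsection{Derivation of \eqref{prop}}

Let $F(m)=\max_{s\geq0}e^{-hs}f_s(m)$. Since $f_0(m)=z^{-m}$ and $f_s\leq1$, the maximum is attained at some $s_m\leq Nh^{-1}\ln z$. We have $F(0)=1$, and the ratios $\eta_m=F(m+1)/F(m)$ lie in $[1/z,1]$.

Fix $1\leq m\leq N-1$ and evaluate all the $\xi_j$ at $s=s_m$. The inequality $F(j)\geq e^{-hs_m}f_{s_m}(j)$ holds for all $j$, with equality at $j=m$. Taking $j=m\pm1$ and using \eqref{convex}, we get
\begin{equation}
\label{chain}
\eta_{m-1}\leq\xi_{m-1}\leq\xi_m+\frac z{N-m}\leq\eta_m+\frac z{N-m}.
\end{equation}
The downward increments of the bounded sequence $\eta_m$ thus add up to $O(\ln N)$, and so does its total variation. Consequently the numbers
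\[
\hat e_m=|\eta_m-\eta_{m-1}|+|\eta_{m-1}-\eta_{m-2}|+\frac1{N-m},
\]
defined for $2\leq m\leq N-1$, satisfy
\begin{equation}
\label{sum}
\sum_m\hat e_m=O(\ln N).
\end{equation}

By \eqref{chain}, both $\xi_{m-1}$ and $\xi_m$ equal $\eta_m+O(\hat e_m)$. So does $\xi_{m-2}$, because the choice $j=m-2$ and \eqref{convex} give
\[
\frac{\eta_{m-2}\eta_{m-1}}{\xi_{m-1}}\leq\xi_{m-2}\leq\xi_{m-1}+\frac z{N-m}.
\]
By \eqref{HJ}, the derivative $\partial_s\ln f_s(m)$ at $s_m$ therefore equals $G(m/N,\eta_m)+O(\hat e_m)$. If $s_m>0$, this derivative is $h$. If $s_m=0$, it is at most $h$, and $\xi_m=1/z$. In both cases,
\begin{equation}
\label{approx}
\min\{h-G(m/N,\eta_m),\ \eta_m-1/z\}=O(\hat e_m).
\end{equation}

For fixed $\mu$, the function $G$ vanishes at $\xi=1$. It is convex in $\xi$, being a nonnegative combination of $(\xi^{-1}-1)^2$ and $\xi^{-1}+z\xi-1-z$. Since $h>0$, the set $\{\xi:G\leq h\}$ is an interval $[\xi_h(\mu),1]$, with $G<h$ to the right of $\xi_h(\mu)$. Hence $\xi_h(\mu)$ is the only zero in $\xi$ of the continuous function $\min\{h-G,\xi-1/z\}$. By compactness, $\xi_h$ is continuous, and approximate zeros are uniformly close to it.

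By \eqref{sum}, $\hat e_m\leq N^{-1/2}$ for all but $o(N)$ values of $m$. For these, \eqref{approx} gives $\eta_m=\xi_h(m/N)+o(1)$ uniformly. Thus
\[
\frac{\ln F(N)}N=\frac1N\sum_{m=0}^{N-1}\ln\eta_m\to\int_0^1\ln\xi_h(\mu)\,d\mu.
\]
The last integral is $-S(z,h)$, which proves \eqref{prop}.

As $h\downarrow0$, the region $G\leq h$ shrinks to $G\leq0$. For $\xi<1$, the latter condition reads
\[
\mu\leq\frac{2\xi(z\xi-1)}{D(\xi)},\qquad D(\xi)=1-3\xi+2z\xi^2.
\]
Since $2(z\xi-1)=\frac12(D'-1)$ and $D(1)/D(1/z)=2z$,
\[
\lim_{h\downarrow0}S(z,h)=\frac12\ln(2z)-\frac12\int_{1/z}^1\frac{d\xi}{D(\xi)}.
\]
The substitution $\xi^{-1}=1+(z-1)y$ turns this into \eqref{S} and completes the proof of the Proposition.

\section{Proof of Theorem 1}
\label{sec:T1}

We let $z=e^\lambda$ tend to one in the Proposition. Put $M(s)=\E\,r(\Pi_s)$. By (c), replacing one step changes $r(n)$ by at most two. The bounded differences inequality \cite{McD} gives, for real $\lambda$,
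\begin{equation}
\label{conc}
\E\,e^{-\lambda[r(n)-\E r(n)]}\leq e^{\lambda^2n/2}.
\end{equation}
Also by (c),
\begin{equation}
\label{dePois}
|\E\,r(n)-M(s)|\leq\E|n-\Pi_s|\leq|n-s|+\sqrt s.
\end{equation}
For $0<\lambda\leq1$ and an absolute constant $C$, it follows that
\begin{align*}
f_s(N)e^{\lambda M(s)}&\leq e^{\lambda\sqrt s}\,\E\,e^{\lambda|\Pi_s-s|+\lambda^2\Pi_s/2}\\
&\leq2e^{1+C\lambda^2s}.
\end{align*}
Here we used $e^{|x|}\leq e^x+e^{-x}$, the Poisson generating function, and $\lambda\sqrt s\leq1+\lambda^2s$. Together with Jensen's inequality, this yields
\begin{equation}
\label{sandwich}
M(s)-C\lambda s-\frac2\lambda\leq-\frac{\ln f_s(N)}\lambda\leq M(s).
\end{equation}

Let $L_N(h)=N^{-1}\min_s[M(s)+hs]$. By \eqref{prop} and \eqref{sandwich}, all limit points of $L_N(h)$ lie between
\begin{equation}
\label{between}
\frac{S(e^\lambda,\lambda h)}\lambda\quad\text{and}\quad
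\frac{S(e^\lambda,\lambda h+C\lambda^2)}\lambda.
\end{equation}
Substitute $\xi=e^{-\lambda a}$ in \eqref{Szh}. As $\lambda\to0$, the function $\lambda^{-1}G(\mu,e^{-\lambda a})$ converges to $H(a,\mu)$, whose level sets have area zero. Both quantities in \eqref{between} therefore tend to $\mathcal A(h)$. Hence $L_N(h)\to\mathcal A(h)$ for every $h>0$.

To invert this Legendre transform we need convexity. Apply the Frobenius inequality
\[
\rk(XYZ)+\rk Y\geq\rk(XY)+\rk(YZ)
\]
to $X=A_{n+2}$, $Y=A_{n+1}\cdots A_2$ and $Z=A_1$. Taking expectations shows that the sequence $\E\,r(n)$ is convex. Since $M''(s)$ is a Poisson average of its second differences, $M$ is convex too.

The functions $\tau\mapsto M(\tau N)/N$ are thus convex, nonincreasing and $1$-Lipschitz, with values in $[0,1]$. The minimum defining $L_N(h)$ is attained at $s\leq N/h$. So every locally uniform subsequential limit $\phi$ satisfies $\min_\tau[\phi(\tau)+h\tau]=\mathcal A(h)$ for all $h>0$. By convex duality, $\phi=\rho$. Equations \eqref{conc} and \eqref{dePois} now give \eqref{rho}.

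Finally, $\rho(\infty)=\mathcal A(0^+)$ is the area of $\{H\leq0\}$, namely
\[
\int_0^1\frac{2(1-\mu)}{2-\mu}\,d\mu=2-2\ln2.
\]

\section{The process modulo a prime}
\label{sec:prime}

The rank of $W_t$ is at most that of any block of consecutive steps, which will give our upper bounds. For the lower bounds we must exclude a slow accumulation of rank losses over a very long time. We do this by running \eqref{rule} with opinions in $\Fq$, where $q$ is an odd prime.

For $x\in\Fq^N$, let $n_\alpha$ be the number of agents with opinion $\alpha$, and put
\begin{equation}
\Omega(x)=\frac{N!}{\prod_\alpha n_\alpha!},\qquad\Phi(x)=\Omega(x)^{-1/2}.
\end{equation}
Thus $\Omega(x)$ counts the rearrangements of $x$. Given $0<\delta<\frac12$, define the sets of \emph{ordered} and \emph{disordered} states,
\[
\mathcal O=\{\Omega\leq q^{\delta N}\},\qquad
\mathcal D=\{\Omega\geq q^{(1-\delta)N}\}.
\]
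The number of possible vectors $(n_\alpha)$ is $\mathcal T=\binom{N+q-1}{q-1}$, and
\begin{equation}
\label{types}
\ln\mathcal T\leq q\ln\frac{e(N+q)}q.
\end{equation}
In particular, $\mathcal T=e^{o(N)}$ when $q=o(N)$.

\medskip\noindent
{\bf Lemma 2}. There is $\gamma=\gamma(\delta)\in(0,1)$ with the following property. Let $q\leq\gamma N$ be an odd prime, and let $x'$ be obtained from $x$ by one random step. Then $\E\,\Phi(x')\leq2\Phi(x)$ for every $x$, and
\begin{equation}
\label{drift}
\E\,\Phi(x')\leq(1-\gamma)\Phi(x)\quad\text{if }x\notin\mathcal O\cup\mathcal D.
\end{equation}

\medskip\noindent
\emph{Proof.} An ordered pair of opinions $\alpha\neq\beta$ is chosen with probability $n_\alpha n_\beta/[N(N-1)]$. Their midpoint $\kappa$ differs from both, so $\Phi$ is multiplied by
\[
\sqrt{\frac{(n_\kappa+1)(n_\kappa+2)}{n_\alpha n_\beta}}\leq\frac{n_\kappa+2}{\sqrt{n_\alpha n_\beta}}.
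\]
A pair of equal opinions leaves $\Phi$ unchanged. In both cases the contribution to $\E\,\Phi(x')/\Phi(x)$ is at most $(n_\kappa+2)\sqrt{n_\alpha n_\beta}/[N(N-1)]$.

Put $\nu_\alpha=n_\alpha/N$ and
\begin{equation}
\label{Delta}
\Delta(\nu)=\sum_\kappa\nu_\kappa\Big[1-\sum_\alpha\sqrt{\nu_\alpha\nu_{2\kappa-\alpha}}\Big].
\end{equation}
The inner sum is at most one by the Cauchy--Schwarz inequality, so $\Delta\geq0$. Adding the contributions gives
\begin{equation}
\label{ratio}
\frac{\E\,\Phi(x')}{\Phi(x)}\leq1-\Delta(\nu)+\frac{2q+1}{N-1}.
\end{equation}

In Appendix \ref{app} we show that if $\Delta(\nu)\leq\epsilon^3/8$ with $0<\epsilon\leq1/100$, then $\nu$ is within total variation distance $12\epsilon$ of a point mass or of the uniform distribution. We convert this into a statement about $\Omega$ using two standard facts about the entropy $\mathcal H$ \cite{CT}. First,
\[
\mathcal T^{-1}e^{N\mathcal H(\nu)}\leq\Omega(x)\leq e^{N\mathcal H(\nu)}.
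\]
Second, by Fano's inequality, distributions on $\Fq$ at distance at most $d\leq\frac12$ have entropies differing by at most $d\ln q-d\ln d-(1-d)\ln(1-d)$.

Since $\ln q>1$, we can choose $\epsilon=\epsilon(\delta)$ so that the last bound, with $d=12\epsilon$, is at most $\frac\delta2\ln q$ for all $q$. Next choose $\gamma\leq\epsilon^3/16$ so small that $3\leq q\leq\gamma N$ implies
\[
\ln\mathcal T\leq\frac{\delta N}2,\qquad\frac{2q+1}{N-1}\leq\frac{\epsilon^3}{16}.
\]
Then $\Delta(\nu)\leq\epsilon^3/8$ forces $x\in\mathcal O\cup\mathcal D$. Both assertions now follow from \eqref{ratio}. \hfill$\square$

\medskip
To connect this with the rank, take $x^{(0)}$ uniform on $\Fq^N$ and independent of the steps. Let $\theta$ be the first time at which $x^{(n)}=W_nx^{(0)}$ lies in $\mathcal O$. The zero vector is ordered, and given the steps, $x^{(t)}=0$ with probability $q^{-r_q(t)}$. By \eqref{rq},
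\begin{equation}
\label{link}
q^{-r(t)}\leq\Prob(\theta\leq t\mid A_1,\ldots,A_t).
\end{equation}

\section{Proof of Theorem 2}
\label{sec:T2}

\subsection{The function $R$}

Write $z=e^\lambda$ and $\sigma(\lambda)=S(e^\lambda)$. For fixed $K$, the Proposition gives $f_{KN}(N)\leq e^{hKN-NS(z)+o(N)}$ for every $h>0$. Hence
\begin{equation}
\label{upper}
f_{KN}(N)\leq e^{-N\sigma(\lambda)+o(N)}.
\end{equation}
By a diagonal argument, there is a sequence $K_N\to\infty$, with $K_N\leq N$, such that \eqref{upper} holds over $\mathbb Q$ with $K=K_N$ for all rational $\lambda>0$.

On the other hand, $f_s(N)$ is nondecreasing in $s$, so it is at least the maximum in \eqref{prop} once $s\geq N\lambda/h$. Letting $h\to0$, we find that $X=r(\Pi_{K_NN})$ satisfies
\begin{equation}
\label{mgf}
\E\,e^{-\lambda X}=e^{-N\sigma(\lambda)+o(N)}.
\end{equation}
This holds for rational $\lambda>0$, and by monotonicity for all $\lambda>0$.

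By \eqref{mgf}, $\sigma$ is concave. By \eqref{S}, it is analytic, $\sigma(0)=0$, and
\[
\sigma'(0)=\frac12+\frac12\int_0^1\frac{y^2\,dy}{(2-y)^2}=2-2\ln2.
\]
Moreover, $\sigma(\lambda)=\frac12[\lambda+\ln2-J(\lambda)]$, where $J$ is positive, convex and decreases to zero. Convexity gives $\lambda|J'(\lambda)|\leq2J(\lambda/2)\to0$. Being analytic and not affine, $\sigma$ is strictly concave. Therefore $\sigma'$ decreases strictly from $2-2\ln2$ to $\frac12$, and
\[
I(\lambda)=\sigma(\lambda)-\lambda\sigma'(\lambda)
\]
increases strictly from $0$ to $\frac12\ln2$.

The derivative of $[\sigma(\lambda)-c]/\lambda$ is $[c-I(\lambda)]/\lambda^2$. Thus for $0\leq c<\frac12\ln2$ the curve \eqref{R} has the parametric form
\begin{equation}
\label{param}
c=I(\lambda),\qquad R=\sigma'(\lambda),\qquad\lambda\geq0,
\end{equation}
while $R(c)=\frac12$ for $c\geq\frac12\ln2$. This proves the stated properties of $R$.

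\subsection{Upper bound}

For $c=0$, the upper bound follows from Theorem 1 and the monotonicity of $r(t)$. Let $c>0$, and choose $\lambda,\epsilon>0$ with $I(\lambda)+\lambda\epsilon<c$.

Weight the law of $X$ by $e^{-\lambda X}$ and normalize. The exponential Markov inequality, with \eqref{mgf} at parameters slightly above and below $\lambda$, shows that the weighted probability of $|X/N-\sigma'(\lambda)|\leq\epsilon$ tends to one. Removing the weight gives
\begin{equation}
\label{LD}
\Prob\big(X\leq[\sigma'(\lambda)+\epsilon]N\big)\geq e^{-N[I(\lambda)+\lambda\epsilon]+o(N)}.
\end{equation}

Cut the sequence of steps into consecutive blocks with independent Poisson lengths of mean $K_NN$. Their ranks are independent copies of $X$. With high probability, the first $\lfloor t/(2K_NN)\rfloor=e^{cN+o(N)}$ blocks end before time $t$. By \eqref{LD}, with high probability one of them has rank at most $[\sigma'(\lambda)+\epsilon]N$, and then so does $W_t$. The infimum of $\sigma'(\lambda)+\epsilon$ over the permitted $\lambda,\epsilon$ is $R(c)$.

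\subsection{Lower bound}

Fix $0<\varrho<R(c)$ and $0<\delta<\frac12$, and take $\gamma$ from Lemma 2. Choose an odd prime $q$, and then an integer $K$, both independent of $N$, such that
\begin{equation}
\label{choice}
\delta\ln q>c,\qquad(1-\gamma)^K\leq q^{-2}.
\end{equation}
Let $\mathcal G$ be the event that every product of at most $KN$ consecutive steps among the first $t$ has rank at least $\varrho N$ over $\Fq$.

By \eqref{R}, some $\lambda>0$ satisfies $\sigma(\lambda)-\lambda\varrho>c$. For large $N$ we have $\Prob(\Pi_{2KN}\geq KN)\geq\frac12$. So monotonicity and \eqref{upper}, applied over $\Fq$, give for all $n\leq KN$
\begin{align*}
\Prob(r_q(n)<\varrho N)&\leq2e^{\lambda\varrho N}f_{2KN}(N)\\
&\leq e^{-N[\sigma(\lambda)-\lambda\varrho]+o(N)}.
\end{align*}
There are at most $KNt=e^{cN+o(N)}$ products to consider. Hence $\Prob(\mathcal G)\to1$.

We now bound $\Prob(\theta=n,\mathcal G)$ for each $n\leq t$. Call a time $j$ \emph{fresh} if $j=0$ or $x^{(j)}\in\mathcal D$.

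Suppose first that $\theta=n$ and there is no fresh time in $[n-KN,n]$. Then $n>KN$, and the state is outside $\mathcal O\cup\mathcal D$ at the times $n-KN,\ldots,n-1$. Since $\Phi\leq1$, iterating \eqref{drift} shows that the expectation of $\Phi(x^{(n)})$ on this event is at most $(1-\gamma)^{KN}\leq q^{-2N}$. As $\Phi\geq q^{-\delta N/2}$ on $\mathcal O$, the event has probability at most $q^{-N}$.

Next fix $j\geq0$ in $[n-KN,n]$, and consider the event that $j$ is fresh, $\theta=n$, and $\mathcal G$ occurs. The law of $x^{(j)}$ is invariant under permutations of the agents, so $\Prob(x^{(j)}=y)\leq1/\Omega(y)$. Since $x^{(0)}$ is uniform, it follows that for every $y$
\begin{equation}
\label{fresh}
\Prob(j\text{ is fresh},\ x^{(j)}=y)\leq q^{-(1-\delta)N}.
\end{equation}
The matrix $V=A_n\cdots A_{j+1}$ is independent of $x^{(j)}$, and $\mathcal G$ implies that its rank over $\Fq$ is at least $\varrho N$. For any matrix of such rank,
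\[
\#\{y:Vy\in\mathcal O\}\leq|\mathcal O|\,q^{(1-\varrho)N}\leq\mathcal Tq^{(1-\varrho+\delta)N}.
\]
By \eqref{fresh}, the event has probability at most $\mathcal Tq^{-(\varrho-2\delta)N}$.

Sum over $j$ and $n$. Since $\mathcal G$ depends only on the steps, \eqref{link} gives
\[
\E\big[q^{-r(t)}\mathbf 1_{\mathcal G}\big]\leq e^{cN+o(N)}q^{-(\varrho-2\delta)N}.
\]
By Markov's inequality and \eqref{choice},
\[
\Prob\big(r(t)\leq(\varrho-3\delta)N,\ \mathcal G\big)\leq e^{cN+o(N)}q^{-\delta N}\to0.
\]
As $\varrho<R(c)$ and $\delta$ were arbitrary, Theorem 2 follows.

\section{Proof of Theorem 3}
\label{sec:T3}

For the lower bound we let the prime grow with $N$. This is allowed because $\gamma$ in Lemma 2 does not depend on $q$. Fix $\delta$ and, by Bertrand's postulate, choose a prime $q$ between $N/(2\ln N)$ and $N/\ln N$. Then $\mathcal T=e^{o(N)}$ and $t=q^{(b+o(1))N}$.

Let $u_n=\E[\Phi(x^{(n)})\mathbf 1_{\theta\geq n}]$. Grouping the states by their counts $(n_\alpha)$ gives
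\[
u_0=q^{-N}\sum_{(n_\alpha)}\Omega^{1/2}\leq\mathcal Tq^{-N/2}.
\]
Since $\Phi\leq q^{-(1-\delta)N/2}$ on $\mathcal D$, Lemma 2 gives
\[
u_{n+1}\leq(1-\gamma)u_n+2q^{-(1-\delta)N/2}.
\]
Hence $u_n\leq q^{-(1-\delta)N/2}e^{o(N)}$ uniformly in $n$. Also $\Prob(\theta=n)\leq q^{\delta N/2}u_n$. By \eqref{link},
\begin{equation}
\label{super}
\E\,q^{-r(t)}\leq(t+1)\,q^{-(1/2-\delta)N}e^{o(N)}.
\end{equation}
The probability that $r(t)\leq(\frac12-b-2\delta)N$ is therefore at most $q^{-(\delta-o(1))N}$. This proves (ii) and the lower bound in (i).

For $b=0$, the upper bound follows from Theorem 2 at the earlier time $2^N$. Let $0<b\leq\frac14$ and $0<b'<b$. Put $n=\lfloor N/2\rfloor$ and $j=\lfloor b'N\rfloor$, so that $2j\leq n$. Consider blocks of $n+2j$ steps of the following form.
\begin{enumerate}
\item The first $n$ steps act on disjoint pairs and create $n$ doublets. There are $N!/2^n$ choices.
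\item Each of the next $j$ steps takes two doublets not yet used in this stage and averages one member of each. There are at least $n!/(n-2j)!\geq(2j)!$ choices.
\item The last $j$ steps average the two remaining members of each of these pairs of doublets, in any of the $j!$ orders.
\end{enumerate}
Each chosen pair of doublets ends with four equal rows. The product of the block thus has at most $N-n-j$ distinct rows, and its rank is at most $(\frac12-b')N+2$.

A random block has this form with probability at least
\[
\frac{N!\,(2j)!\,j!}{2^nN^{2(n+2j)}}\geq N^{-b'N}e^{-O(N)}.
\]
The first $t$ steps contain $N^{(b+o(1))N}$ disjoint blocks of length $n+2j$. With high probability one of them has this form. Letting $b'\uparrow b$ completes the proof.

\section{Consensus time and final rank}
\label{sec:time}

The lower bound in \eqref{T} follows from Theorem 3, since $T$ is the first time at which $r=1$.

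For the upper bound we count versions of the doubling schedule of Refs.~\cite{Shi,KP}. At stage $\ell=0,\ldots,k-1$, the agents form fixed groups of size $2^\ell$, each in internal consensus. The groups are paired in a fixed way, and paired groups are merged by averaging along a bijection between them.

The bijections can be chosen in $(2^\ell!)^{N/2^{\ell+1}}\geq(2^\ell/e)^{N/2}$ ways. The $N/2$ steps can be ordered in $(N/2)!\geq[N/(2e)]^{N/2}$ ways. Each specified step has probability at least $2/N^2$. So a block of $kN/2$ random steps produces consensus, from any state, with probability at least
\[
p=\prod_{\ell=0}^{k-1}\Big(\frac{2^\ell}{e^2N}\Big)^{N/2}=2^{-Nk(k+1)/4}e^{-kN}.
\]
Hence $\E\,T\leq kN/(2p)=N^{(1/4+o(1))kN}$. Markov's inequality completes the proof of the Corollary.

If $N\geq5$ is not a power of two, the final rank is almost surely $2$. This is a short consequence of Theorem 1(a) of Ref.~\cite{CGC}, which states the following. An integer vector of length $N\geq4$ with integer mean can be brought to consensus if and only if, whenever its entries are mutually congruent modulo an odd number, they are also congruent to the mean.

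Indeed, let $W$ be a product of averaging matrices of the least possible rank. This rank is not one, since a doubly stochastic matrix of rank one has all entries $1/N$. Suppose it is at least three. The integer vectors of sum zero in the column space of $W$ form a direct summand $\Lambda$ of $\mathbb Z^N$ of rank at least two. Modulo any prime, $\Lambda$ therefore contains a nonconstant vector. By the Chinese remainder theorem, some nonzero $x\in\Lambda$ is nonconstant modulo every odd prime dividing $N$.

If all entries of $x$ are congruent to $\beta$ modulo an odd $d$, then $d$ is coprime to $N$ and divides $N\beta$, so $d$ divides $\beta$. By the cited theorem, some product $V$ satisfies $Vx=0$. Then $VW$ has smaller rank than $W$, a contradiction. Thus $W$ has rank two, and almost surely its steps eventually occur consecutively.

\section{Future directions}
\label{sec:future}

Theorem 3 leaves the rank undetermined beyond $t=N^{N/4}$. At that scale the construction of Sec.~\ref{sec:T3} has placed almost all agents in groups of four, and further losses require other patterns. A matching lower bound would need more than Lemma 2, which is limited to primes smaller than $N$.

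The endpoint of this regime is the consensus time. We know of no schedules that improve on the leading exponent found in Sec.~\ref{sec:time}, which suggests the following statement. We have not proved it.

\medskip\noindent
{\bf Conjecture}. For $N=2^k\to\infty$ and initial opinions in general position, $(\log_2T)/(Nk^2)\to\frac14$ in probability.

\medskip
One may also ask for the fluctuations of $r(t)$ on the first plateau, and for the behavior of the rank when compromises are restricted to the edges of a graph. Both Lemma 1 and Eq.~\eqref{fresh} use the symmetry between all agents, so other graphs call for different arguments.

\appendix
\section{Distributions with small $\Delta$}
\label{app}

Let $\nu$ be a probability distribution on $\Fq$, with $q$ an odd prime. Suppose that $\Delta(\nu)\leq\epsilon^3/8$, where $0<\epsilon\leq1/100$. We prove that $\nu$ is within total variation distance $12\epsilon$ of a point mass or of the uniform distribution. This is a stability statement of the kind known for Young's convolution inequality \cite{Fournier}. We give a direct proof.

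The function $\varphi=\sqrt\nu$ is a unit vector in $\ell^2(\Fq)$. Define reflections and translations by $(R_\kappa\varphi)(\alpha)=\varphi(2\kappa-\alpha)$ and $(T_y\varphi)(\alpha)=\varphi(\alpha-y)$. Then
\[
\Delta(\nu)=\frac12\sum_\kappa\nu_\kappa\|\varphi-R_\kappa\varphi\|^2.
\]
By Markov's inequality, the set
\[
Z=\{\kappa:\|\varphi-R_\kappa\varphi\|\leq\epsilon/2\}
\]
has $\nu(Z)\geq1-\epsilon$. If $|Z|=1$ we are done, so assume $|Z|\geq2$.

Let $B=\{2(\kappa-\kappa'):\kappa,\kappa'\in Z\}$. A translation by an element of $B$ is a product of two reflections with centers in $Z$, so it moves $\varphi$ by at most $\epsilon$. Hence $\|\varphi-T_y\varphi\|\leq6\epsilon$ for all $y$ in the sixfold sumset $B_6=B+\cdots+B$. Since $|B|\geq|Z|\geq2$, the Cauchy--Davenport inequality \cite{TV} gives
\begin{equation}
\label{CD}
|B_6|\geq\min(q,6|Z|-5)\geq\min(q,3|Z|).
\end{equation}

Let $\varphi_Z=\varphi\mathbf 1_Z$, so that $\|\varphi-\varphi_Z\|\leq\sqrt\epsilon$. For $y\in B_6$, the inner product satisfies
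\[
(\varphi_Z,T_y\varphi_Z)\geq1-6\epsilon-2\sqrt\epsilon\geq\tfrac12.
\]
These inner products are nonnegative for all $y$, and
\[
\sum_{y\in\Fq}(\varphi_Z,T_y\varphi_Z)=\Big(\sum_{\alpha\in Z}\varphi(\alpha)\Big)^2\leq|Z|.
\]
Thus $|B_6|\leq2|Z|$, and \eqref{CD} forces $B_6=\Fq$.

Averaging over all translations shows that $\varphi$ is within $6\epsilon$ of a positive constant function. It is therefore within $12\epsilon$ of the constant unit vector $\varphi_0=q^{-1/2}$. Finally,
\[
\frac12\sum_\alpha\Big|\nu_\alpha-\frac1q\Big|\leq\frac12\|\varphi-\varphi_0\|\,\|\varphi+\varphi_0\|\leq12\epsilon.
\]

\end{document}
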